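# On the probability that random weighings find all false coins

Claude

*Autonomous unpublished manuscript*

## § 1. Introduction

Among $n$ coins of the same appearance an unknown subset is false. We choose $s$ sets of coins in advance, and a scale tells us how many false coins each set contains. Such a plan is an $s\times n$ matrix $M$ of zeros and ones. Following Erdős and Rényi [6], we call $M$ an *A-matrix* if the answers always determine the false coins. This means that $Mx\ne0$ for every nonzero $x\in\{0,\pm1\}^n$.

In the second problem of [6] the rows of $M$ are vertices of the $n$-dimensional cube, and we are told their distances from an unknown vertex. If these always determine the vertex, $M$ is a *B-matrix*. This means that $Sx\neq0$ for the same vectors $x$, where $S$ arises from $M$ by replacing each $0$ by $-1$. Note that an A-matrix becomes a B-matrix when a row of ones is added.

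Let $P_{s,n}(A)$ and $P_{s,n}(B)$ be the probabilities that a uniformly random matrix is of these two kinds. We write $P_{s,n}$ in statements valid for both, and $\log$ for the logarithm to base 2. Suppose that $s\sim cn/\log n$. Erdős and Rényi proved that $P_{s,n}=0$ for large $n$ if $c<2$, and that

$$P_{s,n}\to1\qquad\text{if } c>\log 9. \tag{1.1}$$

Lindström [8] and Cantor and Mills [2] then showed by explicit constructions that

$$\text{A-matrices exist for large } n \text{ if } c>2. \tag{1.2}$$

Between $2$ and $\log 9\approx3.17$ the required matrices therefore exist, but the random method of [6] does not produce them. One might hope to improve that method by settling for a small probability, by selecting the best of many random weighings, or by repairing a random matrix. How far this can go depends on the size of $P_{s,n}$ in the gap, and that is the subject of this paper.

Trivially $P_{s,n}\ge2^{-sn}$ there. One can do better, as the following example indicates:

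$$D=\begin{pmatrix}1&1&1&0\\1&0&1&1\\1&1&0&1\end{pmatrix},\qquad M=\begin{pmatrix}D&X\\0&D\end{pmatrix}.$$

Here $D$ is the A-matrix given in [6], and $M$ is an A-matrix for each of the $2^{12}$ choices of $X$. In § 2 we use this idea to obtain a lower estimate (Theorem 1). Our main result is an upper estimate of the same form, proved in §§ 3 and 4 (Theorem 2).

Together the two estimates give the following. Fix $0<\varepsilon<1-2/\log9$ and let $s=\lfloor(1-\varepsilon)n\log9/\log n\rfloor$. Then for large $n$

$$2^{-2\varepsilon sn}\le P_{s,n}\le 2^{-\gamma\varepsilon^2sn/\log^3(1/\varepsilon)}, \tag{1.3}$$

where $\gamma>0$ is an absolute constant. Hence

$$\log\frac1{P_{s,n}}\asymp\frac{n^2}{\log n}\qquad\text{for every fixed } 2<c<\log 9. \tag{1.4}$$

So once $c$ is below the constant of Erdős and Rényi, success is as unlikely as guessing a fixed fraction of all the entries of the matrix. An upper estimate of the same form holds for any independent entries whose probabilities are bounded away from 0 and 1.

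In § 5 we deduce that for fixed $c<\log 9$ it does not help to select the rows from $2^{o(n)}$ random rows, to select the columns from $2^{o(s)}$ random columns, and to change $o(sn)$ entries afterwards (Theorem 3). Each of these three bounds is best possible: with $2^{\alpha n}$, $2^{\alpha s}$ or $\alpha sn$, for any fixed $\alpha>0$, some constant below $\log 9$ is attained (Theorem 4).

Geometrically, given $2^{o(n)}$ random vertices of the cube, with probability tending to 1 every subset of them that locates all vertices by distances has at least $(\log9-o(1))n/\log n$ elements. The whole cube contains such a subset with $(2+o(1))n/\log n$ elements.

The two exponents in (1.3) do not agree in their dependence on $\varepsilon$. We leave open whether $(sn)^{-1}\log P_{s,n}$ converges, and whether Theorem 1 gives its limit.

For the upper estimate we write the probability of a coincidence as a Fourier integral. The characteristic function of a uniform element of $\{0,\pm1\}$ changes sign, so even the main part of this integral might cancel. We exclude this by interpolation from the case of a nonnegative integrand. The rest of the integral is controlled by estimates that fail only with probability $2^{-\Omega(sn)}$.

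## § 2. A lower estimate for $P_{s,n}$

A block upper triangular matrix whose rectangular diagonal blocks are A-matrices is an A-matrix. Indeed, $Mx=0$ forces the parts of $x$ to vanish one after another, beginning with the last.

Let $2<c<\log9$ and $s\sim cn/\log n$. Define $r\in(0,1)$ and $R(c)$ by

$$r+\frac{1-r}{\log3}=\frac2c,\qquad R(c)=\frac c2\left(\frac{r^2}2+\frac{r(1-r)}{\log3}\right). \tag{2.1}$$

Fix $y\in(r,1)$ and a positive integer $q$, and put

$$\theta=\frac{2/c}{y+(1-y)/\log3}<1,\qquad s_1=\Big\lfloor\frac{ys}q\Big\rfloor,\qquad n_1=\Big\lfloor\frac{\theta cyn}{2q}\Big\rfloor .$$

Let $s_0=s-qs_1$ and $n_0=n-qn_1$. Then $n_0\sim\theta c(1-y)n/\log9$, and

$$\frac{s_1\log n_1}{n_1}\to\frac2\theta>2,\qquad\frac{s_0\log n_0}{n_0}\to\frac{\log9}\theta>\log9 .$$

By (1.2) there is an $s_1\times n_1$ A-matrix $D$ for large $n$. Divide a random matrix into blocks so that the first diagonal block has size $s_0\times n_0$ and the other $q$ have size $s_1\times n_1$. Require that these $q$ blocks equal $D$ and that all blocks below the diagonal vanish. The number of entries prescribed in this way is

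$$qs_1n_0+\frac{q(q+1)}2s_1n_1=(1+o(1))\,\frac{\theta c}2\left(\frac{y(1-y)}{\log3}+\frac{q+1}{2q}\,y^2\right)sn .$$

The first diagonal block remains random, so by (1.1) it is an A-matrix with probability tending to 1. We now let $y\to r$ and $q\to\infty$. Since $P_{s,n}(B)\ge2^{-n}P_{s-1,n}(A)$, we arrive at the following result.

**Theorem 1.** *If $2<c<\log9$ is fixed and $s\sim cn/\log n$, then*

$$P_{s,n}\ge2^{-(R(c)+o(1))sn}. \tag{2.2}$$

If $c=(1-\varepsilon)\log9$, then $R(c)\le cr/\log9=\varepsilon/(\log3-1)<2\varepsilon$. This gives the first inequality in (1.3). Note also that $R(c)\to1/2$ as $c\to2$.

## § 3. Auxiliary estimates

Throughout this section $0<\tau\le1/2$ and $0<\beta<1/4$ are fixed, and

$$\kappa=2\beta\log(10/\beta).$$

We write $\mathbb T=\mathbb R/\mathbb Z$ and $e(\theta)=\exp(2\pi i\theta)$. The distance from $\theta$ to the nearest integer is $\|\theta\|$. We use $|\cdot|$ both for cardinality and for Haar measure.

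A random vector $Y\in\{\pm1\}^d$ is called *regular* if there is a product distribution $\nu$, with all coordinate probabilities in $[\tau,1-\tau]$, such that

$$\mathbf P(Y=y)\le2^{\tau^2\beta d/16}\,\nu(y)\quad\text{for all }y. \tag{3.1}$$

Put $p_j=\mathbf P(Y_j=1\mid Y_1,\dots,Y_{j-1})$. The index $j$ is *free* for an outcome of $Y$ if $\tau/2\le p_j\le1-\tau/2$. The outcome is *good* if at most $\beta d$ indices are not free.

Our first lemma is essentially Lemma 4 of Rao and Yehudayoff [9].

**Lemma 1.** *For any random $Y\in\{\pm1\}^d$ and any $t\in\mathbb T^d$,*

$$|\mathbf E\,e(t\cdot Y)|^2\le\mathbf E\exp\Big(-\tau\sum_{j\ \mathrm{free}}\|2t_j+\varphi_j\|^2\Big), \tag{3.2}$$

*where $\varphi_j$ is a function of $Y_1,\dots,Y_{j-1}$ and $t_{j+1},\dots,t_d$ only.*

**Proof.** Let $\Phi_j$ be the conditional expectation of $e(t_jY_j+\dots+t_dY_d)$ given $Y_1,\dots,Y_{j-1}$, and let $\Phi_{d+1}=1$. Let $z_+$ and $z_-$ be the values of $\Phi_{j+1}$ for $Y_j=1$ and $Y_j=-1$, an undefined value being taken as 0. Define $\varphi_j$ by $z_+\overline{z_-}=|z_+z_-|\,e(\varphi_j)$, with $\varphi_j=0$ if the product vanishes. Put $\psi=2t_j+\varphi_j$. Then

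$$|\Phi_j|^2=p_j|z_+|^2+(1-p_j)|z_-|^2-p_j(1-p_j)\,|e(2t_j)z_+-z_-|^2 .$$

Considering separately the two signs of $\cos2\pi\psi$, we see that

$$|e(2t_j)z_+-z_-|^2=|z_+|^2+|z_-|^2-2|z_+z_-|\cos2\pi\psi\ge(|z_+|^2+|z_-|^2)\sin^2\pi\psi .$$

Therefore

$$|\Phi_j|^2\le\big(1-p_j(1-p_j)\sin^2\pi\psi\big)\,\mathbf E\big(|\Phi_{j+1}|^2\mid Y_1,\dots,Y_{j-1}\big).$$

We iterate this inequality. Since $\sin^2\pi\psi\ge4\|\psi\|^2$, and $p_j(1-p_j)\ge\tau/4$ for free $j$, we obtain (3.2). ∎

**Lemma 2.** *Let $Y\in\{\pm1\}^d$ be regular, and let $d$ be large in terms of $\tau$ and $\beta$.*

*(a) Apart from at most $(5/\beta)^{2\beta d}$ exceptional vectors, every $x\in\{0,\pm1\}^d$ satisfies*

$$\max_z\mathbf P(x\cdot Y=z)\le d^{-1/2}\log d .$$

*(b) The set of $t\in\mathbb T^d$ with $|\mathbf E\,e(t\cdot Y)|\ge1/\log d$ has measure at most $d^{-(1/2-\beta)d}$.*

**Proof.** We first show that $Y$ is good with probability at least $1-1/d$. Let $\nu_j=\nu(y_j=1)$ and

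$$h_j=\sqrt{p_j\nu_j}+\sqrt{(1-p_j)(1-\nu_j)}\le1 .$$

Successive conditioning shows that $\sqrt{\nu(Y)/\mathbf P(Y)}\prod_jh_j^{-1}$ has mean 1, where $\mathbf P(Y)$ denotes the probability of the outcome that occurred. If $j$ is not free, then $|p_j-\nu_j|\ge\tau/2$, whence $h_j\le1-\tau^2/16\le2^{-\tau^2/16}$. By (3.1) our random variable is thus at least $2^{\tau^2\beta d/32}$ whenever $Y$ is not good. Markov's inequality gives the assertion.

(a) We have

$$\mathbf P(x\cdot Y=z)\le\int_0^1|\mathbf E\,e(\theta x\cdot Y)|\,d\theta .$$

Fix a good outcome $y$ and a number $\theta$ with $\Delta=\|4\theta\|/4>0$, and take $t=\theta x$ in Lemma 1. The points $0,\pm2\theta$ of $\mathbb T$ are at mutual distances at least $2\Delta$. So when $x_{j+1},\dots,x_d$ are given, at most one value of $x_j$ satisfies $\|2\theta x_j+\varphi_j\|<\Delta$.

Call $x$ *close* for $(\theta,y)$ if this inequality fails for at most $\beta d$ free indices. Suppose we know the set of indices that are not free or violate the inequality, together with the entries of $x$ on this set. Then $x$ can be recovered, from the last entry to the first. The number of close vectors is therefore at most

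$$\sum_{i\le2\beta d}\binom di3^i\le\Big(\frac{3e}{2\beta}\Big)^{2\beta d}.$$

Now let $\theta$ be uniform and independent of $Y$. Call $x$ exceptional if, with probability greater than $1/d$, the outcome $Y$ is good and $x$ is close. There are at most $d\,(3e/2\beta)^{2\beta d}\le(5/\beta)^{2\beta d}$ such vectors. For any other $x$, (3.2) and the Cauchy–Schwarz inequality give

$$\int_0^1|\mathbf E\,e(\theta x\cdot Y)|\,d\theta\le\int_0^1\exp\Big(-\frac{\tau\beta d\|4\theta\|^2}{32}\Big)d\theta+\sqrt{2/d}=O(d^{-1/2}).$$

(b) Denote the sum in (3.2) by $\Sigma$. If $|\mathbf E\,e(t\cdot Y)|\ge1/\log d$, then with probability at least $1/(2\log^2d)$ the outcome $Y$ is good and $\Sigma\le\log d$. For a fixed good outcome,

$$|\{t:\Sigma\le\log d\}|\le e^d\int_{\mathbb T^d}\exp\Big(-\frac{d\,\Sigma}{\log d}\Big)dt\le e^d\Big(\frac{\pi\log d}d\Big)^{(1-\beta)d/2}.$$

Here we integrated over $t_1,t_2,\dots$ in this order, which is possible because $\varphi_j$ depends only on later variables. By Fubini's theorem the measure in question is at most $2\log^2d$ times the last expression. This proves (b). ∎

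In the next two lemmas $S$ is an $s\times n$ matrix of independent signs, each equal to $1$ with a probability in $[\tau,1-\tau]$. We assume that

$$n\le s\log n\le n\log9,$$

and that $n$ is large in terms of $\tau$ and $\beta$. We put

$$V=n^{-s/2}\ge3^{-n}.$$

**Lemma 3.** *Let $\mu$ be a distribution on $\{0,\pm1\}^n$ all of whose atoms are at most $\alpha$, and let $U\subset\mathbb Z^s$ be finite. Then, except with probability $2^{-\tau^2\beta\kappa sn/80}$,*

$$\mu\{x:Sx\in U\}\le2^{\kappa n}(|U|V+\alpha). \tag{3.3}$$

**Proof.** We may assume that $U$ is not empty. Put $m=\lfloor\tau^2\beta n/(8\log n)\rfloor\ge\tau^2\beta s/40$.

Let $x^1,\dots,x^k\in\{0,\pm1\}^n$ be given, where $0\le k<m$. For each row $Y$ of $S$, consider those events

$$x^1\cdot Y=z_1,\ \dots,\ x^k\cdot Y=z_k$$

whose probability is at least $n^{-m/2}$. There are at most $n^{m/2}\le2^{\beta n}$ of them, and conditionally on any one of them $Y$ is regular. Collect the exceptional vectors of Lemma 2(a) for all these conditional distributions and all rows. This gives a nonrandom set $\mathcal X(x^1,\dots,x^k)$ of size at most

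$$s\,2^{\beta n}(5/\beta)^{2\beta n}\le2^{\kappa n}.$$

Call $x^1,\dots,x^m$ *admissible* if $x^{k+1}\notin\mathcal X(x^1,\dots,x^k)$ for all $0\le k<m$.

For an admissible sequence, any row $Y$ and any integers $z_1,\dots,z_m$,

$$\mathbf P(x^j\cdot Y=z_j\text{ for all }j)\le(n^{-1/2}\log n)^m .$$

Indeed, either some initial part of this event already has probability less than $n^{-m/2}$, or Lemma 2(a) applies at every step.

Let $Z$ be the $\mu^m$-measure of the set of admissible sequences with $Sx^j\in U$ for all $j$. Since the rows are independent,

$$\mathbf EZ\le\big(|U|V(\log n)^s\big)^m.$$

If (3.3) fails, then at each step the choices of $x^{k+1}$ that lie outside $\mathcal X(x^1,\dots,x^k)$ and satisfy $Sx^{k+1}\in U$ have measure at least $2^{\kappa n}|U|V$. In that case $Z\ge(2^{\kappa n}|U|V)^m$. As $(\log n)^s=2^{o(n)}$, Markov's inequality bounds the probability of this by $2^{-\kappa nm/2}$. ∎

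Let $v_i\in\{\pm1\}^{s+1}$ be the $i$-th column of $S$ with an entry $1$ placed on top. For $t=(t_0,t')\in\mathbb T\times\mathbb T^s$ write

$$u_i=u_i(t)=\sin^2(\pi\,t\cdot v_i).$$

**Lemma 4.** *There is an absolute constant $0<a\le1$ with the following property. Let $I$ be a fixed set of at least $n/2$ column indices, and let*

$$\mathfrak M=\Big\{t\in\mathbb T^{s+1}:\sum_{i\in I}u_i(t)\le an\Big\}. \tag{3.4}$$

*Then $|\mathfrak M|\le2^{\kappa n}V$, except with probability $2^{-a\tau^2\beta sn/40}$.*

**Proof.** Choose $a$ so small that the function $w(\theta)=\exp(-a^{-1}\sin^2\pi\theta)$ has mean at most $2^{-11}$. Its Fourier series converges absolutely, so we can fix $h$ with $\sum_{|l|>h}|\widehat w(l)|\le2^{-12}$. Put $m=\lfloor a\tau^2\beta s/32\rfloor$.

Let $t^1,\dots,t^k\in\mathbb T^{s+1}$ be given, where $0\le k<m$. For $i\in I$, reweight the distribution of the $i$-th column of $S$ by the factor $\prod_{j\le k}w(t^j\cdot v_i)$, and normalize it. The factor lies between $e^{-m/a}$ and $1$, so the resulting random vector $Y^i\in\{\pm1\}^s$ is regular.

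Let $\mathcal Y(t^1,\dots,t^k)$ be the set of those $t$ for which

$$|\mathbf E\,e(l\,t'\cdot Y^i)|\ge1/\log s\quad\text{for some }i\in I\text{ and some }1\le l\le h .$$

The map $t\mapsto lt'$ preserves Haar measure. Hence Lemma 2(b) shows that this set has measure at most

$$nh\,s^{-(1/2-\beta)s}\le2^{5\beta n}V\le(2^{\kappa n}-1)V .$$

For $t$ outside it, the Fourier expansion of $w$ gives $\mathbf E\,w(t_0+t'\cdot Y^i)\le2^{-10}$ for every $i\in I$.

Call $t^1,\dots,t^m$ admissible if $t^{k+1}\notin\mathcal Y(t^1,\dots,t^k)$ for all $0\le k<m$. For such a sequence, induction on $k$ gives $\mathbf E\prod_{j\le m}w(t^j\cdot v_i)\le2^{-10m}$. The columns are independent, so

$$Z=\int_{\mathrm{admissible}}\ \prod_{i\in I}\prod_{j\le m}w(t^j\cdot v_i)\,dt^1\cdots dt^m$$

has mean at most $2^{-5mn}$.

Suppose that $|\mathfrak M|>2^{\kappa n}V$. Then the admissible sequences in $\mathfrak M^m$ have measure at least $V^m\ge3^{-mn}$, and on them the integrand is at least $e^{-mn}$. Thus $Z\ge(3e)^{-mn}\ge2^{-4mn}$. This happens with probability at most $2^{-mn}$. ∎

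The last lemma concerns polynomials.

**Lemma 5.** *Let $G$ be a polynomial with $|G(p)|\le H$ on the complex disc $|p-\frac12|\le\frac12$. Let $0<\eta\le1/30$, and put $p_j=\frac23+j\eta/k$ for $j=1,\dots,k$. Then*

$$|G(\tfrac12)|\le(2/3)^kH+(2/\eta)^k\max_j|G(p_j)|. \tag{3.5}$$

**Proof.** By the residue theorem,

$$G(\tfrac12)=\sum_jG(p_j)\prod_{i\ne j}\frac{\frac12-p_i}{p_j-p_i}+\frac1{2\pi i}\oint_{|z-1/2|=1/2}\frac{G(z)}{z-\frac12}\prod_j\frac{\frac12-p_j}{z-p_j}\,dz .$$

Here $|\frac12-p_j|\le\frac15$ and $|z-p_j|\ge\frac3{10}$, so the last term is at most $(2/3)^kH$ in absolute value. The absolute values of the coefficients of the $G(p_j)$ add up to at most

$$\sum_{j=1}^k\frac{(k/5\eta)^{k-1}}{(j-1)!\,(k-j)!}=\frac{(2k/5\eta)^{k-1}}{(k-1)!}\le e^k\Big(\frac2{5\eta}\Big)^{k-1}\le\Big(\frac2\eta\Big)^k .\qquad∎$$

## § 4. An upper estimate for $P_{s,n}$

By a *relation* of $M$ we mean a nonzero $x\in\{0,\pm1\}^n$ with $Mx=0$ and $\sum_ix_i=0$. Equivalently, $\sum_ix_iv_i=0$, where the $v_i$ are formed from the sign matrix $S$ of $M$ as in § 3. A matrix with a relation is neither an A-matrix nor a B-matrix. The second inequality in (1.3) is therefore contained in the case $\tau=1/2$ of the following theorem.

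**Theorem 2.** *There is an absolute constant $\gamma_0>0$ such that the following holds. Let $0<\varepsilon\le1/2$, $0<\tau\le1/2$, $n\ge n_0(\varepsilon,\tau)$ and*

$$s\le(1-\varepsilon)\frac{n\log9}{\log n}.$$

*Let $M$ be an $s\times n$ matrix of independent zeros and ones, each entry being $1$ with a probability in $[\tau,1-\tau]$. Then*

$$\mathbf P(M\text{ has no relation})\le2^{-\delta sn},\qquad\delta=\frac{\gamma_0\tau^2\varepsilon^2}{\log^3(1/\varepsilon)}. \tag{4.1}$$

For example, the theorem applies to any fixed design with this many rows after each of its entries has been flipped independently with probability $\tau$.

**Proof of Theorem 2.** Adding rows cannot create a relation, so we may take $s=\lfloor(1-\varepsilon)n\log9/\log n\rfloor$. Then $V=n^{-s/2}\ge3^{-(1-\varepsilon)n}$.

With the constant $a$ of Lemma 4, put

$$K=\Big\lceil\frac4\varepsilon\Big\rceil,\qquad b=\Big\lfloor\frac n{K+1}\Big\rfloor,\qquad\eta=\frac\varepsilon{15},\qquad\kappa=\frac{a\varepsilon}{100\log(30/\varepsilon)},\qquad k=\lceil2\kappa n\rceil .$$

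Define $\beta\in(0,1/4)$ by $\kappa=2\beta\log(10/\beta)$. For large $n$ we have $b\ge\varepsilon n/6$ and $(K-1)b\ge(1-\varepsilon/2)n$. We shall write

$$\zeta=2^{-ab/4}\le2^{-a\varepsilon n/24}.$$

Choose disjoint sets $I_1,\dots,I_K,J$ of $b$ column indices each. Let $I=I_1\cup\dots\cup I_K$, and let $\mathfrak M$ be the set (3.4).

For a set $T$ of column indices, let $\mu_{p,T}$ be the following distribution on $\{0,\pm1\}^n$. The entries outside $T$ vanish. Those in $T$ are independent, and take the values $0,1,-1$ with probabilities $1-p,\ p/2,\ p/2$. Under this distribution $\sum_ix_iv_i$ has characteristic function

$$F_{p,T}(t)=\prod_{i\in T}(1-2pu_i).$$

Put $\Lambda=F_{1/2,J}$ and

$$G(p)=\int_{\mathfrak M}F_{p,I}\,\Lambda\,dt .$$

This is a polynomial in $p$. We shall show that it is large at $p=1/2$ and that, in the absence of relations, it is small at the nodes $p_1,\dots,p_k$ of Lemma 5.

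*The value at $1/2$.* Let $t$ be uniform in the cube $[-\rho,\rho]^{s+1}$, where $\rho=n^{-1/2}/\log n$. For every matrix $S$, Hoeffding's inequality gives

$$\mathbf P_t\big(|t\cdot v_i|>(\log n)^{-1/2}\big)\le2\exp(-\tfrac1{10}\log^2n)=o(1/n).$$

Thus on at least half of the cube all the $u_i$ are at most $\pi^2/\log n$. These points belong to $\mathfrak M$, and at them $F_{1/2,I}\Lambda\ge2^{-o(n)}$. The cube has measure $2^{-o(n)}V$, and the integrand $F_{1/2,I}\Lambda$ is nonnegative everywhere. Hence, for every matrix,

$$G(\tfrac12)\ge2^{-o(n)}V. \tag{4.2}$$

*Three estimates that rarely fail.* Let $p$ be one of the nodes, and let $T$ be one of the sets $I,\ I\setminus I_1,\dots,I\setminus I_K$. We have $1-p\le p/2\le3^{-(1-\varepsilon/2)}$. So the atoms of $\mu_{p,T}$ are at most

$$3^{-(1-\varepsilon/2)^2n}\le V. \tag{4.3}$$

Apply Lemma 3 to each one-point set $U=\{z\}$ with $z\in[-n,n]^s\cap\mathbb Z^s$. Outside the exceptional events we obtain, for all these $p$ and $T$,

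$$\max_z\mu_{p,T}\{x:Sx=z\}\le2^{\kappa n+1}V. \tag{4.4}$$

Secondly, Lemma 4 gives

$$|\mathfrak M|\le2^{\kappa n}V. \tag{4.5}$$

Thirdly, for $z\in\mathbb Z^{s+1}$ put

$$g_p(z)=\int_{\mathbb T^{s+1}\setminus\mathfrak M}F_{p,I}(t)\,e(t\cdot z)\,dt .$$

Let $U_p\subset\mathbb Z^s$ be obtained from the finite set $\{z:|g_p(z)|>\zeta V\}$ by deleting the top coordinate. This set depends only on the columns in $I$. For $x$ in the support of $\mu_{1/2,J}$, the vector $Sx$ depends only on the columns in $J$. We may therefore condition on the columns in $I$ and apply Lemma 3. For every node $p$ this gives

$$\mu_{1/2,J}\{x:Sx\in U_p\}\le2^{\kappa n}\big(|U_p|V+2^{-b}\big). \tag{4.6}$$

We have used Lemma 3 at most $k(K+1)(2n+1)^s+k=2^{O(n)}$ times and Lemma 4 once. Moreover $\beta\kappa$ is at least an absolute constant multiple of $\varepsilon^2/\log^3(1/\varepsilon)$. Consequently (4.4)–(4.6) all hold except with probability $2^{-\delta sn}$, provided that $\gamma_0$ is small enough and $n$ is large.

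It remains to prove that they imply the existence of a relation. Assume that they hold and that $M$ has no relation.

*The values at the nodes.* Let $p$ be a node. Since $2/3\le p\le7/10$, we have for $0\le u\le1$

$$(1-2pu)^2=1-4pu(1-pu)\le1-\tfrac45u\le2^{-u}.$$

If $t\notin\mathfrak M$, then $\sum_{i\in I_l}u_i>an/K\ge ab$ for some $l$. Hence, outside $\mathfrak M$,

$$F_{p,I}^2\le\zeta^4\sum_{l=1}^KF_{p,I\setminus I_l}^2 .$$

By Parseval's identity, $\int F_{p,T}^2\,dt$ is the sum of the squares of the point probabilities of $\sum_ix_iv_i$ under $\mu_{p,T}$. By (4.4) it is at most $2^{\kappa n+1}V$. Using Parseval's identity once more, we get

$$\sum_z|g_p(z)|^2\le2K\zeta^4\,2^{\kappa n}V,\qquad\text{whence}\qquad|U_p|V\le2K\zeta^2\,2^{\kappa n}.$$

As $2^{-b}\le\zeta^2$, the left side of (4.6) is at most $3K\zeta^2\,2^{2\kappa n}$.

Next, $g_p(z)$ differs from a point probability of $\sum_ix_iv_i$ under $\mu_{p,I}$ by at most $|\mathfrak M|$. So (4.4) and (4.5) give $|g_p(z)|\le3\cdot2^{\kappa n}V$ for all $z$.

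The integral of $F_{p,I}\Lambda$ over the complement of $\mathfrak M$ equals the mean of $g_p(\sum_ix_iv_i)$ under $\mu_{1/2,J}$. Its absolute value is thus at most

$$\zeta V+9K\zeta^2\,2^{3\kappa n}V\le2\zeta V, \tag{4.7}$$

where we used $\kappa\le a\varepsilon/500$.

The integral of $F_{p,I}\Lambda$ over the whole torus is the probability that $\sum_ix_iv_i=0$, when $x$ is the sum of independent vectors with distributions $\mu_{p,I}$ and $\mu_{1/2,J}$. There is no relation, so only $x=0$ contributes. By (4.3) this integral is at most $2^{-b}V\le\zeta V$. Together with (4.7) this yields

$$|G(p_j)|\le3\zeta V\qquad(j=1,\dots,k). \tag{4.8}$$

*Conclusion.* For complex $p$ with $|p-\frac12|\le\frac12$ and for $0\le u\le1$,

$$|1-2pu|=|(1-u)+u(1-2p)|\le1 .$$

By (4.5) we may therefore take $H=2^{\kappa n}V$ in Lemma 5. Inserting (4.2) and (4.8) into (3.5) and dividing by $V$, we find

$$2^{-o(n)}\le\Big(\frac23\Big)^k2^{\kappa n}+3\Big(\frac{30}\varepsilon\Big)^k\zeta\le\Big(\frac89\Big)^{\kappa n}+\frac{90}\varepsilon\,2^{a\varepsilon n/50-a\varepsilon n/24}.$$

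The right side is exponentially small in $n$. This is a contradiction for large $n$, and Theorem 2 is proved. ∎

## § 5. Selecting and repairing random weighings

We now modify the random method by allowing a choice after the random entries have been seen. In this section all random matrices are uniform, and $s=\lfloor cn/\log n\rfloor$ with $c$ fixed.

**Theorem 3.** *For every $0<c<\log9$ there is $\alpha>0$ with the following property. Take a random matrix with at most $2^{\alpha n}$ rows and at most $2^{\alpha s}$ columns. With probability at least $1-2^{-\alpha sn}$ for large $n$, none of its $s\times n$ submatrices can be turned into an A-matrix or a B-matrix by changing at most $\alpha sn$ entries.*

**Theorem 4.** *Let $0<\alpha<1$ and $c>2\alpha+(1-\alpha)\log9$. With probability tending to 1, an $s\times n$ A-matrix, and likewise an $s\times n$ B-matrix, can be obtained in each of the following ways:*

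*(i) by selecting $s$ rows of a random $\lceil2^{\alpha n}\rceil\times n$ matrix;*

*(ii) by selecting $n$ columns of a random $s\times\lceil2^{\alpha s}\rceil$ matrix;*

*(iii) by changing at most $\alpha sn$ entries of a random $s\times n$ matrix.*

**Proof of Theorem 3.** By Theorem 2 there is $\delta=\delta(c)>0$ such that, for large $n$, at most $2^{(1-\delta)sn}$ matrices of size $s\times n$ have no relation. Let $\mathcal H$ be the binary entropy function, and let $\alpha<1/2$. At most $2^{(1-\delta+\mathcal H(\alpha))sn}$ matrices differ from one of these in at most $\alpha sn$ entries.

There are at most $2^{2\alpha sn}$ submatrices to consider, and each is uniformly distributed. It therefore suffices to choose $\alpha$ with $3\alpha+\mathcal H(\alpha)\le\delta$. ∎

**Proof of Theorem 4.** Choose $\alpha'\in(0,\alpha)$ and $c'\in(2,c)$ with $c>c'\alpha'+(1-\alpha')\log9$. Put

$$n_1=\lfloor\alpha'n\rfloor,\qquad s_1=\lfloor c'\alpha'n/\log n\rfloor .$$

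For large $n$ we have $s_1\le\alpha's$, and by (1.2) there is an $s_1\times n_1$ A-matrix $D$. By (1.1), a random $(s-s_1)\times(n-n_1)$ matrix $M_0$ is an A-matrix with probability tending to 1. The same is then true of

$$\begin{pmatrix}D&*\\0&M_0\end{pmatrix}\qquad\text{and}\qquad\begin{pmatrix}M_0&*\\0&D\end{pmatrix}.$$

The first form prescribes only $n_1$ columns, and the second only $s_1$ rows. Overwriting these columns proves (iii).

For (i), split the available rows into $s$ groups of nearly equal size. From the $j$-th group take the first row whose initial $n_1$ entries agree with the $j$-th row of the first form. The probability that some group contains no such row is at most

$$s\exp\big(-2^{-n_1}\lfloor2^{\alpha n}/s\rfloor\big)\to0 .$$

The other entries of the selected rows remain independent and uniform, so (i) follows. For (ii), argue in the same way with columns and the second form.

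To obtain a B-matrix, carry out the construction with $s-1$ rows and add a row of ones. In (ii) and (iii) this is one more prescribed row. In (i), first complement every column in which the first available row has a zero. This makes that row a row of ones. It changes neither the distribution of the other rows nor the property of being a B-matrix. ∎

## Remark on related work

The work following [6] that we know of is mainly concerned with the least possible number of rows, and our results do not improve the bounds on that number. The recent paper of Cohen [3] shows that a B-matrix needs at least $2n/(\log n+\log(\pi/8)+o(1))$ rows. It also estimates the mean number of pairs that a random matrix leaves undistinguished. We have found no earlier estimate of the order (1.4).

Several ideas used above are borrowed:

- Lemma 1 and the encoding argument in Lemma 2(a) are due to Rao and Yehudayoff [9].
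- Bounding an upper tail by a high moment, as in Lemmas 3 and 4, is a standard device; see [7].
- The use of a product of trigonometric factors to study distinct subset sums goes back at least to Elkies [5].
- Lemma 5 is an elementary form of the principle that a bounded analytic function which is not small at one point cannot be too small on a whole arc. Borwein and Erdélyi [1] developed this principle for polynomials, and De, O'Donnell and Servedio [4] applied it to noise operators.

## Summary

Let $2<c<\log_29$ be fixed and let $s\sim cn/\log_2n$. The probability that $s$ uniformly random weighings identify every set of false coins among $n$ coins is $2^{-\Theta(sn)}$. The same holds for the probability that $s$ random vertices of the $n$-cube locate every vertex by its distances. Consequently, with probability tending to 1, the constant $\log_29$ of the random method cannot be lowered by selecting from $2^{o(n)}$ random rows and $2^{o(s)}$ random columns and then changing $o(sn)$ entries. None of these three bounds can be relaxed to a fixed positive multiple of $n$, $s$ or $sn$.
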